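# Bounding the Approximability of Accordant Clustering in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering of grouped data is $(r,t)$-accordant if at least $r$ groups each have a $t$ fraction of their members in one cluster. Dhurandhar, Ackerman and Wang introduced this requirement and analyzed a $k$-means heuristic for it on clusterable data. We ask what can be guaranteed on arbitrary data of fixed dimension, with $k$ part of the input.

For small constant $t$, we prove that accordant $k$-means is NP-hard to approximate within $1.626$, even on the line. If centers must be data points, the bound is $1.732$ on the line, and it approaches $1+2/e\approx1.7358$ in large fixed dimensions. We also give a randomized polynomial-time $(2+\epsilon)$-approximation for every fixed dimension, all $r$ and $t$, and both kinds of centers. Its ratio improves to $1+2/e+\epsilon$ if the groups have bounded size, or if $t$ may be relaxed to $(1-\epsilon)t$. In these two settings, with centers at data points, $1+2/e$ is therefore the best constant valid in all fixed dimensions, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

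## 1 Introduction

Data often arrives divided into groups, such as the arms of a clinical trial. A clustering says little about a group whose members it scatters. Accordant clustering [1] therefore asks for a low-cost clustering in which several groups each have a prescribed share in a single cluster. The algorithm proposed for this task, Akmeans, was analyzed under two assumptions: the data has an essentially unique good clustering, and some accordant clustering is nearly optimal.

How far can such guarantees be extended? Low-dimensional data is the natural first target, since ordinary $k$-means can be solved exactly on the line and has approximation schemes in every fixed dimension [2, 3, 4]. We show that accordance imposes a substantial loss even there.

To see why, picture many distant sites on a line, each made of two nearby piles of points. A group has one member in each pile at several sites, and is satisfied once any such pair shares a cluster. Suppose that the budget of centers forces $s$ sites to be served by one center each. If these sites meet every group, accordance is free. Finding them is a coverage problem, however, so an efficient algorithm may miss a $1/e$ fraction of the groups. It still pays for $s$ merged sites, and it pays again to move a member of each missed group to the opposite pile.

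We turn this example into lower bounds and give an algorithm that limits how much further they can go. The table lists the ratios, up to an arbitrarily small additive constant. The lower bounds use a small constant $t$ and groups of bounded size, and they survive a slight relaxation of $t$.

| Centers | Hard on the line | Hard in a large fixed dimension | Achievable with bounded groups or relaxed $t$ | Achievable on all inputs of fixed dimension |
|---|---|---|---|---|
| Anywhere | $1+2\ln(1+1/e)>1.626$ | the same | $1+2/e$ | $2$ |
| At data points | $1.732$ | $1+2/e$ | $1+2/e$ | $2$ |

We first fix the framework and compare it with earlier work. We then describe the algorithm and prove its guarantee. Last, we construct the hard datasets in Section 5, which needs only the definitions of Section 2.

## 2 Accordant Clustering Framework

### 2.1 Definitions and Notation

The dataset $X$ is a multiset of $n$ points in $\mathbb Q^d$, partitioned into $m$ groups. We are given $k\ge1$, $r\le m$ and $t\in(0,1]$. The *quota* of a group $G$ is $q_G=\lceil t|G|\rceil$. A solution consists of at most $k$ centers and an assignment $x\mapsto c_x$ of points to centers. Its cost is $\sum_x\|x-c_x\|^2$.

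**Definition 2.1 ([1]).** A solution is *$(r,t)$-accordant* if $r$ distinct groups $G$ each contain a set $T_G$ of $q_G$ points assigned to a common center $c_G$. We call $T_G$ a *witness set*.

In *accordant $k$-means* every point of $\mathbb R^d$ is an allowed center. In *accordant $k$-medoids* only data points are allowed, and distances are still squared. OPT denotes the least cost of an accordant solution.

**Fixed centers:** Let $f(S)$ be the least cost of an accordant assignment to a center set $S$. The assignment step of Akmeans computes it in polynomial time. Sending $x$ to $c$ has penalty $\|x-c\|^2-\operatorname{dist}(x,S)^2$. For each group, find the center and witness set of least total penalty, and keep the $r$ cheapest groups.

The next lemma bounds the cost of gathering a set at an existing center.

**Lemma 1.** *Let $T$ be a nonempty set of data points, $c\in\mathbb R^d$, $a=\sum_{x\in T}\|x-c\|^2$ and $u\ge\sum_{x\in T}\operatorname{dist}(x,S)^2$. Some $s\in S$ satisfies*
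$$\sum_{x\in T}\|x-s\|^2\le u+2a+2\sqrt{au}.$$

*Proof.* Let $\mu$ be the mean of $T$ and $v=\sum_T\|x-\mu\|^2\le a$. The triangle and Minkowski inequalities give $\sqrt{|T|}\operatorname{dist}(\mu,S)\le\sqrt v+\sqrt u$. The center nearest to $\mu$ has cost $v+|T|\operatorname{dist}(\mu,S)^2$. ∎

### 2.2 Contrast with Earlier Work

The guarantee in [1] assumes the $(c,\epsilon)$-property of Balcan, Blum and Gupta [5] and gives no worst-case ratio. General methods for constrained $k$-means reach $1+\epsilon$ in time exponential in $k$ [6, 7]. In polynomial time one can reassign points to good unconstrained centers, as Bera et al. do for fair clustering [8]. By Lemma 1 this gives $5+\epsilon$ in fixed dimension. We know of no published inapproximability bound specific to accordance. Davidson and Ravi [9] study disjunctions of pairwise constraints, but their concern is feasibility.

The closest result is that of Cheng, Mo, Song and Ding [10]. They show that fractional fair $k$-means has approximation threshold exactly $3$ in fixed dimension, with hardness already on the line. Their theory covers homogeneous linear constraints that *every* cluster must obey. Accordance asks that *some* cluster serve a group, so it lies outside that class, and our algorithm shows that its threshold is lower.

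Several of our tools are borrowed. The source of hardness is Feige's coverage construction [11]. Coverage also yields the factor $1+2/e$ for $k$-median in general metrics [12, 13], where missed clients pay distance $3$ in place of $1$. Here the loss comes from the double payment described above. In the algorithm, the idea of keeping a small random part of a preliminary solution, and exchanging it into the optimum, comes from Cohen-Addad, Feldmann and Saulpic [4]. Our local length scale follows the neighborhood systems of [14]. Lemma 6 is a nonuniform variant of the contention resolution of Feige and Vondrák [15].

## 3 Accordant Clustering by Regions

The algorithm cuts space into regions, each with polynomially many relevant center sets. A linear program chooses a distribution over these sets for each region, and the regions are sampled independently. The objective of the program includes the expected cost of repairing the groups that sampling misses.

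### 3.1 Description

Fix $d$ and a sufficiently small rational $\eta>0$. Choose a rational $\kappa\in[2/e,\,2/e+\eta]$, and put
$$\zeta=\eta^3/2,\quad K=\lceil\zeta^{-2}\rceil,\quad J=\lceil\log_2(1+1/\zeta)\rceil,\quad H=\lceil(4J+d)/\zeta\rceil.$$
Outside Section 3.2, constants hidden by $O(\cdot)$ are absolute.

**Preliminary solution:** Compute a set $L$ of at most $k$ distinct data locations that is a constant-factor approximation for unconstrained $k$-means [16]. Let $A=f(L)$, and let $\ell(y)$ be a point of $L$ nearest to $y$. Lemma 1, applied to optimal witness sets, gives
$$\sum_x\operatorname{dist}(x,L)^2\le A=O(\mathrm{OPT}).$$
If $A=0$ we return $L$, so assume $A>0$.

**Candidates:** Choose $h$ with $h^2\le A/n<4h^2$. For $0\le i\le\lceil\log_2(4\sqrt n)\rceil$, lay a grid of side $\eta2^ih/d$. From each cube containing an allowed center within distance $2^ih$ of $L$, pick one such center. Call the resulting set $F$. Every allowed $c$ with $\operatorname{dist}(c,L)\le2\sqrt A$ is within $2\eta\max\{h,\operatorname{dist}(c,L)\}$ of $F$.

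**Regions:** Suppose $|L|\ge K$. Let $\rho(y)$ be the distance from $y$ to its $K$th nearest point of $L$. This function is positive and 1-Lipschitz. The *level* of $y$ is $\lfloor\log_2\rho(y)\rfloor$.

Split the integers into *bands* of $H$ consecutive levels, with a uniformly random offset. Give the band $\{i,\dots,i+H-1\}$ a grid of side $8H2^{i+H}/\zeta$. Shift this grid by $j/H$ of its side in every coordinate, where $j\in\{0,\dots,H-1\}$ is independent and uniform. A *region* consists of the points of one cube of a band's grid whose levels lie in that band.

A point $y$ is *interior* if its band contains all levels within $J$ of its own, and the ball of radius $\rho(y)/\zeta$ about $y$ lies in one cube of that band's grid. An interior data point is *owned* by its region. Any other data point $x$ is owned by the region of $\ell(x)$. Write $X_P$ for the points owned by $P$. We keep only the regions that own a point or contain a candidate.

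**Permanent centers:** Mark each point of $L$ independently with probability $\zeta$. Put $\ell\in L$ into $B$ if it is marked, if none of its $K$ nearest points of $L$ is marked, or if it is not interior. The centers in $B$ will always be open.

**Patterns:** A *pattern* of $P$ is a subset $\sigma\subseteq F\cap P$. Patterns of different regions are regarded as distinct. For $x\in X_P$, put
$$u_x(\sigma)=\operatorname{dist}(x,B\cup\sigma)^2.$$
Let $w_G(\sigma)$ be the sum of $u_x(\sigma)$ over $G\cap X_P$, with the $\lfloor\eta^2q_G\rfloor$ largest terms omitted (all terms, if there are fewer).

**Offers:** Let $V_G$ be the minimum of $\sum_{x\in T}\|x-c\|^2$ over $c\in F\cup L$ and $T\subseteq G$ with $|T|=q_G$. Put
$$R_G=\sqrt{V_G/q_G},\qquad \theta_G=3V_G/\eta.$$
Call $x\in G$ *anchored* if $\operatorname{dist}(x,B)\le3\eta R_G$.

An *offer* from a pattern $\sigma$ of $P$ to $G$ consists of a center $c\in B\cup\sigma$ and disjoint sets $T_0,T_1\subseteq G$. We require $|T_1|=\lfloor\eta^2q_G\rfloor$ and $|T_0|+|T_1|=q_G$, and every point of $T_0$ must be anchored or owned by $P$. For an offer, define
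$$a=\sum_{T_0}\|x-c\|^2,\qquad b=\sum_{T_1}\|x-c\|^2,\qquad \pi=a-\sum_{T_0\cap X_P}u_x(\sigma).$$
Then $\pi\ge0$ and $V_G\le a+b$. For each pair $(\sigma,G)$ that has an offer, keep one minimizing $\pi+b+\kappa a$.

**The linear program:** For each region, the variables $\lambda_\sigma$ form a probability distribution on its patterns. There are also variables $0\le y_{\sigma G}\le\lambda_\sigma$, set to zero when there is no offer, and $y_{0G}\ge0$. We require
$$y_G:=y_{0G}+\sum_\sigma y_{\sigma G}\le1,\qquad \sum_Gy_G=r,\qquad |B|+\sum_\sigma\lambda_\sigma|\sigma|\le k.$$
Write $\xi_{\sigma G}=y_{\sigma G}/\lambda_\sigma$, with $0/0=0$. The *load* of a pattern of $P$ is
$$\Lambda(\sigma)=\sum_{x\in X_P}u_x(\sigma)+\sum_G\Big[\xi_{\sigma G}(\pi+b+\kappa a)+(1-\xi_{\sigma G})\,\kappa\, w_G(\sigma)\Big],$$
where $\pi,a,b$ belong to the offer kept for $(\sigma,G)$. The product $\lambda_\sigma\Lambda(\sigma)$ is linear in the variables. We minimize
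$$\sum_\sigma\lambda_\sigma\Lambda(\sigma)+\sum_Gy_{0G}\theta_G.$$

**Algorithm 1.**

1. Compute $L$, $A$ and $F$. If $|L|<K$, record all nonempty subsets of $F$ of size at most $k$ and go to step 4.
2. Draw the regions and $B$.
3. Try every way of fixing the patterns of at most $3\eta^{-5}$ regions. Add $\lambda_\sigma\Lambda(\sigma)\le\eta^5A\lambda_\sigma$ for all patterns of the other regions. If the program is feasible, solve it and do the following.
   - Draw a pattern $\sigma_P$ from $\lambda$, independently for each region.
   - Let $n_P$ be the least size of a pattern of $P$ in the support of $\lambda$. In one region maximizing $\mathbb E|\sigma_P|-n_P$, replace $\sigma_P$ by a supported pattern of size $n_P$.
   - Record $B\cup\bigcup_P\sigma_P$ if it has at most $k$ points.
4. Among $L$ and the recorded sets, return one minimizing $f$, with its best accordant assignment.

### 3.2 Time Complexity

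**Lemma 2.** *For fixed $d$ and $\eta$, Algorithm 1 runs in polynomial time.*

*Proof.* Constants in this proof depend on $d$ and $\eta$. Each point of $L$ accounts for $O(1)$ candidates at each scale $2^ih$, so $|F|=O(|L|\log n)$. This settles the case $|L|<K$.

A region $P$ has $\rho\ge\rho_0$ throughout and diameter $O(\rho_0)$, for some $\rho_0$. At each scale $2^ih\ge\rho_0/4$, it meets $O(1)$ cubes of the candidate grid. Now cover $P$ by $O(1)$ balls of radius $\rho_0/2$ centered in $P$. Enlarged to radius $3\rho_0/4$, each holds fewer than $K$ points of $L$. So only $O(1)$ points of $L$ contribute candidates to $P$ at smaller scales.

Hence $|F\cap P|=O(\log n)$, and there are polynomially many patterns. For each choice of center, the best offer is found by a minimum-cost matching. ∎

## 4 Approximation Guarantees

**Definition 4.1 (Tail).** The *tail* of a witness set $T_G$ consists of its $\lfloor\eta^2q_G\rfloor$ points farthest from $c_G$. The other points form its *body*.

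**Theorem 1.** *Consider accordant $k$-means or $k$-medoids. Suppose that an $(r,t)$-accordant solution has cost $\Phi$, of which $\tau$ is paid by the tails of its $r$ witness sets. With probability at least $1/28$, Algorithm 1 returns an $(r,t)$-accordant solution of cost at most*
$$\left(1+\tfrac2e+O(\eta)\right)\Phi+\left(1-\tfrac2e\right)\tau.$$

**Corollary 1.** *Fix $d$, $q_0$ and $\epsilon\in(0,1)$. For either problem, randomized polynomial time suffices to find, with high probability:*

*(a) an $(r,t)$-accordant solution of cost at most $(2+\epsilon)\mathrm{OPT}$;*

*(b) an $(r,t)$-accordant solution of cost at most $(1+2/e+\epsilon)\mathrm{OPT}$, if all quotas are at most $q_0$;*

*(c) an $(r,(1-\epsilon)t)$-accordant solution of cost at most $(1+2/e+\epsilon)\mathrm{OPT}$, where OPT is the $(r,t)$-accordant optimum.*

*Proof.* Repetition raises the success probability. For (a), use $\tau\le\Phi$. For (b), take $\eta^2q_0<1$, so that tails are empty.

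For (c), run the algorithm with $(1-\epsilon)t$, which gives quotas $q'_G$. Shrink each optimal witness set to its $q'_G$ points nearest the center. Each remaining point pays at most a $1/(q_G-q'_G+1)$ share of the original set's cost. Since $q_G-q'_G+1\ge\max\{1,\epsilon t|G|\}$ and $q'_G\le t|G|+1$, we get $\tau\le\eta^2(1+1/\epsilon)\mathrm{OPT}$. ∎

The rest of this section proves Theorem 1. Call the given solution the *reference solution*, and put $\phi_x=\|x-c_x\|^2$. We may assume $\Phi<A$, since otherwise $L$ suffices. Recall that $A=O(\Phi)$.

We have $\operatorname{dist}(c_x,L)\le\sqrt{\phi_x}+\operatorname{dist}(x,L)\le2\sqrt A$. Move each center in use to its nearest candidate. The squared displacements, summed over data points, total at most
$$4\eta^2\sum_x\big(h^2+2\phi_x+2\operatorname{dist}(x,L)^2\big)\le20\eta^2A.$$
By Cauchy–Schwarz, the absolute changes in the $\phi_x$ sum to $O(\eta)A$. So $\Phi$ and $\tau$ change by $O(\eta)A$. From now on the reference centers lie in $F$. This also settles the case $|L|<K$.

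### 4.1 The Value of the Program

Call $y,y'\in\mathbb R^d$ *neighbors* if $\zeta\|y-y'\|\le\min\{\rho(y),\rho(y')\}$. Since $\rho$ is 1-Lipschitz, their levels then differ by at most $J$. Thus all neighbors of an interior point lie in its region.

**Lemma 3.**

*(a) For each fixed $y$, with probability at least $1-\zeta$ all neighbors of $y$, including $y$, are interior.*

*(b) Each $\ell\in L$ lies in $B$ with probability at most $3\zeta$. Always, $\operatorname{dist}(y,B)\le3\rho(y)$ for all $y$.*

*(c) Let $S\supseteq B$, and let $y\in P$ be interior or belong to $L$. Then $\operatorname{dist}(y,B\cup(S\cap P))\le(1+3\zeta)\operatorname{dist}(y,S)$.*

*Proof.* (a) Except with probability $4J/H$, the band $\{i,\dots,i+H-1\}$ of $y$ contains all levels within $2J$ of the level of $y$. In that case, for each neighbor $y'$, the ball of radius $\rho(y')/\zeta$ about $y'$ lies within distance $2^{i+H+1}/\zeta$ of $y$. In each coordinate, at most one of the $H$ shifts cuts this larger ball. The total failure probability is at most $(4J+d)/H\le\zeta$.

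(b) Each of the three reasons for entering $B$ has probability at most $\zeta$. By construction $\operatorname{dist}(\ell,B)\le\rho(\ell)$ for $\ell\in L$. Hence $\operatorname{dist}(y,B)\le\operatorname{dist}(y,L)+\rho(\ell(y))\le3\rho(y)$.

(c) A point of $L$ that is not interior belongs to $B$. So let $y$ be interior, and let $c\in S$ be nearest to it. If $c$ is a neighbor of $y$, then $c\in P$. Otherwise $\rho(y)$ or $\rho(c)$ is below $\zeta\|y-c\|$, and (b) gives $\operatorname{dist}(y,B)\le(1+3\zeta)\|y-c\|$. ∎

**Lemma 4.** *With probability at least $1/2$, one of the programs in step 3 has optimum*
$$\Lambda^*\le\left(1+\tfrac2e\right)\Phi+\left(1-\tfrac2e\right)\tau+O(\eta)A\le3A.$$

*Proof.* We construct an integral solution of the program.

*Patterns.* List the reference centers as $o_1,\dots,o_k$, with repetitions if needed. If $\ell=\ell(o_i)$ for some $i$, let $\iota(\ell)$ be such an index with $o_i$ nearest to $\ell$. Extend $\iota$ to an injection $L\to\{1,\dots,k\}$, independently of all random choices. Replace $o_{\iota(\ell)}$ by $\ell$ for every $\ell\in B$, and call the resulting set $S'$.

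Then $B\subseteq S'$ and $|S'|\le k$, and each $o_i$ is lost with probability at most $3\zeta$. For $\ell=\ell(o_i)$, either $\ell$ or $o_{\iota(\ell)}$ lies in $S'$. So $\operatorname{dist}(o_i,S')\le2\operatorname{dist}(o_i,L)$, and therefore
$$\operatorname{dist}(x,S')\le3\sqrt{\phi_x}+2\operatorname{dist}(x,L).$$

Give $P$ the pattern $(S'\setminus B)\cap P$, and let $u_x$ be the resulting point costs. Lemma 3(c), applied to $x$ or to $\ell(x)$, always gives $u_x=O(\phi_x+\operatorname{dist}(x,L)^2)$. With probability at least $1-4\zeta$, the point $x$ is interior and $c_x\in S'$, in which case $u_x\le(1+3\zeta)^2\phi_x$. Thus
$$\mathbb E\sum_x\max\{0,u_x-\phi_x\}=O(\zeta)A.\tag{1}$$

*Offers.* Let $G$ be one of the $r$ reference groups, and let $\Phi_G=\sum_{T_G}\phi_x\ge V_G$. If $V_G\le\eta^2\Phi_G$, set $y_{0G}=1$, at cost $\theta_G\le3\eta\Phi_G$.

Otherwise every body point has $\phi_x\le\Phi_G/(\eta^2q_G)\le R_G^2/\eta^4$. Among the body points and $c_G$, let $Y$ be those with $\rho>\eta R_G$. Points of $Y$ are within $2R_G/\eta^2$ of one another, so they are mutual neighbors. With probability at least $1-4\zeta$, they are all interior and $c_G\in S'$. If this fails, set $y_{0G}=1$. Altogether,
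$$\mathbb E\sum_Gy_{0G}\theta_G=O(\eta)A.\tag{2}$$

If it holds, call $G$ *regular*. Then $Y$ lies in one region $P$ (take any region if $Y$ is empty). Body points in $Y$ are owned by $P$, and the others are anchored by Lemma 3(b). Use the center $c_G$ if $c_G\in Y$, and otherwise a point of $B$ within $3\eta R_G$ of $c_G$. This changes the point costs on $T_G$ by at most $6\eta\sqrt{V_G\Phi_G}+9\eta^2V_G=O(\eta)\Phi_G$ in total. With the body as $T_0$ and the tail as $T_1$, we have an offer from the pattern $\sigma$ of $P$. Set $y_{\sigma G}=1$. The offer kept by the algorithm is no worse.

*Value.* The anchored body points of a regular group have $\sum u_x\le9\eta^2V_G$. Apart from this error and those already bounded, points contribute to the objective as follows.

- A body point of a regular group contributes $(1+\kappa)\phi_x$. Unless it is anchored, its term $u_x$ cancels in $\pi$.
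- A tail point of a regular group contributes at most $2\phi_x$, through $u_x$ and $b$. We may leave it out of $w_G$, since omitting the largest terms is at least as good.
- Every other point contributes at most $(1+\kappa)\phi_x$.

Markov's inequality, applied to the sum of the quantities in (1) and (2), gives the stated value with probability at least $1/2$. At most $3\eta^{-5}$ regions then have load above $\eta^5A$, and step 3 tries fixing exactly their patterns. ∎

### 4.2 Rounding a Single Group

Fix the optimal solution computed for this program. Given patterns $(\sigma_P)$ in its support, let $S=B\cup\bigcup_P\sigma_P$. Write $u_x=u_x(\sigma_P)$ for $x\in X_P$, so that $u_x\ge\operatorname{dist}(x,S)^2$. Put $U_G=\sum_{x\in G}u_x$ and
$$\Pi_G=\max\Big\{0,\ \min_{s\in S,\ T\subseteq G,\ |T|=q_G}\ \sum_{x\in T}\big(\|x-s\|^2-u_x\big)\Big\}.$$
Serving the $r$ groups of least $\Pi_G$ shows that
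$$f(S)\le\sum_xu_x+\sum_Gz_G\Pi_G\quad\text{whenever } z\in[0,1]^m \text{ and } \sum_Gz_G\ge r.\tag{3}$$

**Lemma 5.** *There is an absolute constant $C$ such that:*

*(a) $\Pi_G\le\theta_G+\eta U_G$.*

*(b) Every offer to $G$ from a current pattern gives $\Pi_G\le\pi+b$.*

*(c) Let $w=w_G(\sigma_P)$ and $\beta>0$. Every offer to $G$ from any pattern of $P$, current or not, gives*
$$\Pi_G\le(2+\beta)a+b+w/\beta+C\eta(a+b+w).$$

*Proof.* Lemma 1 gives $\Pi_G\le2V_G+2\sqrt{V_GU_G}$, which implies (a). Part (b) is immediate.

For (c), let $T'$ be $T_0$ without the points omitted from $w$, and let $T''$ be the rest of $T_0\cup T_1$. Then $|T''|\le2\eta^2q_G$ and $|T'|\ge q_G/2$. Points of $T'$ outside $X_P$ are anchored, so
$$u:=\sum_{T'}u_x\le w+9\eta^2V_G\le w+9\eta^2(a+b).$$
Let $a'=\sum_{T'}\|x-c\|^2\le a$. Lemma 1 supplies $s\in S$ with
$$\sum_{T'}\|x-s\|^2\le u+2a'+2\sqrt{au}.$$
By the triangle inequality, $|T'|\,\|c-s\|^2=O(a+u)$. Hence
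$$\sum_{T''}\|x-s\|^2\le(1+\eta)(a-a'+b)+(1+1/\eta)|T''|\,\|c-s\|^2\le a-a'+b+O(\eta)(a+b+w).$$
Adding the two bounds and subtracting $u$ gives $\Pi_G\le2a+b+2\sqrt{aw}+O(\eta)(a+b+w)$. Finally, $2\sqrt{aw}\le\beta a+w/\beta$. ∎

Several regions may be able to serve the same group. The next lemma decides between them.

**Lemma 6.** *Suppose that players bid independently, with probabilities $p_i>0$ of sum at most $1$. There is a randomized rule, depending only on the set of bidders, that selects a bidder whenever there is one. It selects $i$ with probability $p_i(1-\omega_i)$, where $0\le\omega_i\le\sqrt{1-p_i}/e$.*

*Proof.* The inequality $-\ln(1-p)\ge2p/(2-p)$ gives $(1-p)^{1/p}\le\sqrt{1-p}/e$. For any set $I$ of players, weighted AM–GM gives
$$\prod_I(1-p_i)\le\sum_Ip_i(1-p_i)^{1/p_i}+1-\sum_Ip_i.$$
So someone in $I$ bids with probability at least $\sum_Ip_i(1-\sqrt{1-p_i}/e)$. By the fractional form of Hall's theorem, the probability of each bidder set can be divided among its members so that every $i$ receives at least $p_i(1-\sqrt{1-p_i}/e)$. Give any leftover probability to an arbitrary member. ∎

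**Charging a group:** The following experiment is used only in the analysis. Fix $G$. Given its pattern, each region $P$ bids independently with probability $\xi_{\sigma_PG}$. An extra player $0$ bids with probability $y_{0G}$, and has $a=\pi=w=0$ and $b=\theta_G$.

When patterns are drawn independently, the players bid independently, with probabilities $p_i$ summing to $y_G$. Discard players with $p_i=0$. Let $\bar a_i,\bar b_i,\bar\pi_i$ be the mean values of the offer of $i$, given that $i$ bids. Let $w_i=w_G(\sigma_i)$ and $W_i=\mathbb E[(1-\xi_{\sigma_iG})w_i]$, with $W_0=0$. With $Q=\prod_i(1-p_i)$, Lemma 6 gives
$$\sum_ip_i\omega_i=y_G-1+Q\le Q.\tag{4}$$

If somebody bids, put $z_G=1$ and charge the selected bidder's $\pi+b$. If nobody bids, which requires $Q>0$, put
$$\nu_i=\frac{p_i\omega_i}{Q},\qquad \beta_i=\eta+\frac{p_i}{\sqrt{1-p_i}},\qquad z_G=\sum_i\nu_i\le1,$$
and charge
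$$\sum_i\nu_i\Big[(2+\beta_i)\bar a_i+\bar b_i+w_i/\beta_i+C\eta(\bar a_i+\bar b_i+w_i)\Big].$$
Let $g_G$ be the smaller of the charge and $\theta_G$.

**Lemma 7.** *We always have $z_G\Pi_G\le g_G+\eta U_G$. Under independent sampling, $\mathbb Ez_G=y_G$ and*
$$\mathbb E\Big[\sum_xu_x+\sum_Gg_G\Big]\le(1+O(\eta))\Lambda^*.$$

*Proof.* The first claim follows from Lemma 5, with (c) averaged over each region's offers. Part (a) covers player $0$ and the truncation at $\theta_G$. The second claim follows from (4).

Given that $i$ bids, its pattern is independent of whether it is selected. Given that nobody bids, $w_i$ has mean $W_i/(1-p_i)$. Also $p_i\omega_i\le Q\le1-p_i$ by (4). So the expected charge is at most
$$\sum_i\Big[p_i(\bar\pi_i+\bar b_i)+\omega_i(2+\beta_i)\,p_i\bar a_i+\frac{p_i\omega_i}{(1-p_i)\beta_i}W_i+C\eta(p_i\bar a_i+p_i\bar b_i+W_i)\Big],$$
where only the first term occurs if $Q=0$. The bound on $\omega_i$ yields
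$$\omega_i(2+\beta_i)\le\frac{2\sqrt{1-p_i}+p_i}{e}+\eta\le\frac2e+\eta,\qquad \frac{p_i\omega_i}{(1-p_i)\beta_i}\le\frac1e.$$
Up to a factor $1+O(\eta)$, the expected charge is thus at most $\sum_i[p_i(\bar\pi_i+\bar b_i+\kappa\bar a_i)+\kappa W_i]$. Summing this over $G$ and adding $\mathbb E\sum_xu_x$ gives at most $\Lambda^*$. ∎

### 4.3 Meeting the Bounds on $k$ and $r$

So far both constraints hold only in expectation. We use Feige's inequality [17]: a sum of independent nonnegative variables, each with mean at most $\mu>0$, is below its expectation plus $\mu$ with probability at least $1/13$.

*Proof of Theorem 1.* Let $\bar z_G$ and $\bar g_G$ be the expectations of $z_G$ and $g_G$ given the patterns.

We first buy a surplus of cheap groups. Start with all $\mu_G=0$. In increasing order of $V_G$, raise each $\mu_G$ continuously to $1$, and stop when
$$\sum_G\mu_G(1-y_G)V_G=\eta^2A.$$
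Put $z'_G=\bar z_G+\mu_G(1-\bar z_G)$ and
$$\Psi=(1+2\eta)\sum_xu_x+\sum_G\big[\bar g_G+\mu_G(1-\bar z_G)\theta_G\big].$$
By (3) and Lemmas 5(a) and 7, $f(S)\le\Psi$ whenever $\sum_Gz'_G\ge r$. Moreover $\mathbb E\Psi\le\Lambda^*+O(\eta)A$.

If the process never stops, all $z'_G$ equal $1$, and the statements about $Z$ below are not needed. Otherwise let $V^*>0$ be the value of $V_G$ at which it stops, and put $Z=V^*(\sum_Gz'_G-r)$. Then $\mathbb EZ\ge\eta^2A$, and $V^*(1-\mu_G)\le V_G$ for all $G$.

*Changing one pattern.* Replace the pattern $\sigma$ of one region $P$ by another supported pattern $\sigma'$. We claim that
$$|\Delta Z|=O\big(\Lambda(\sigma)+\Lambda(\sigma')\big),\qquad |\Delta\Psi|=O(1/\eta)\big(\Lambda(\sigma)+\Lambda(\sigma')\big).\tag{5}$$
Couple the two bidding experiments for each $G$. With probability at most $\xi_{\sigma G}+\xi_{\sigma'G}$, the region bids in at least one of them. Then $z_G$ changes by at most $1$, and $g_G$ by at most $3V_G/\eta$.

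The complementary event has probability at most $\min\{1-\xi_{\sigma G},1-\xi_{\sigma'G}\}$. There the bidders and $z_G$ are unchanged. Since $\nu_P\le1$ and $\beta_P\ge\eta$, the value $g_G$ changes by at most $(2/\eta)(w_G(\sigma)+w_G(\sigma'))$.

Now sum over $G$, using $V_G\le a+b$ for every offer. The change in $\sum_xu_x$ is also bounded by the loads. This proves (5).

*Concentration.* Every supported pattern of a region that is not fixed has load at most $\eta^5A$. The expected loads sum to at most $3A$. By (5) and the Efron–Stein inequality,
$$\operatorname{Var}\Psi=O(\eta^3A^2),\qquad \operatorname{Var}Z=O(\eta^5A^2).$$
By Chebyshev's inequality, with probability $1-O(\eta)$ we have $\Psi\le\mathbb E\Psi+\eta A$ and $Z\ge\eta^2A/2$. The replacement in step 3 changes $\Psi$ by $O(\eta^4)A$ and $Z$ by $O(\eta^5)A$. Afterwards $Z\ge0$ still holds, so $f(S)\le\Lambda^*+O(\eta)A$.

*The number of centers.* Let $P^*$ be the replaced region and $\mu=\mathbb E|\sigma_{P^*}|-n_{P^*}$. If $\mu=0$, all pattern sizes are deterministic and $|S|\le k$. Otherwise apply Feige's inequality to the variables $|\sigma_P|-n_P$ with $P\ne P^*$. With probability at least $1/13$,
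$$|S|\le|B|+n_{P^*}+\mu+\sum_{P\ne P^*}\mathbb E|\sigma_P|\le k.$$

For small $\eta$, all these events hold together with probability at least $1/14$. Lemma 4 completes the proof. ∎

## 5 Hard Datasets

**Theorem 2.** *For every $\epsilon>0$ there are constants $t>0$ and $d$ for which it is NP-hard to approximate:*

*(a) accordant $k$-medoids in $\mathbb R^d$ within $1+2/e-\epsilon$;*

*(b) accordant $k$-medoids on the line within $1.732$;*

*(c) accordant $k$-means on the line within $1+2\ln(1+1/e)-\epsilon$.*

*This holds with $r=m$ and groups of size at most $2/t$. It also holds if the output need only be $(r,t')$-accordant, for any $t'\in(t/2,t]$.*

Thus, for $k$-medoids, the constant in parts (b) and (c) of Corollary 1 cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The notation below is independent of Sections 3 and 4.

### 5.1 The Coverage Problem

We need Feige's coverage gap [11] for all budgets at once, so we recall the argument.

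**Lemma 8.** *For every $\delta\in(0,1)$ there is a constant $\Delta$ for which the following cases are NP-hard to distinguish. The input is a family of $N\ge s$ sets of size $D$, in a universe of size $M=sD$, with each element in at most $\Delta$ sets.*

- *Yes: some $s$ sets partition the universe.*
- *No: for every $\alpha\ge0$, any $\alpha s$ sets miss at least $(e^{-\alpha}-\delta)M$ elements.*

*Proof.* A Label Cover instance is a biregular bipartite graph on $\mathcal V\cup\mathcal U$ with maps $\pi_{vu}:\Sigma\to\Sigma'$ on its edges. A labeling satisfies $vu$ if $\pi_{vu}$ sends the label of $v$ to that of $u$. For every $\gamma>0$ there are fixed alphabets for which it is NP-hard to tell whether all edges, or at most a $\gamma$ fraction, can be satisfied [11, 18].

Fix an integer $h$. The elements are the tuples $(u,v_1,\dots,v_h,\chi)$, where each $v_i$ is adjacent to $u$ and $\chi:\Sigma'\to\{1,\dots,h\}$. The set indexed by $(v,\sigma)\in\mathcal V\times\Sigma$ contains the tuple if $v_i=v$ and $\chi(\pi_{vu}(\sigma))=i$ for some $i$. Put $s=|\mathcal V|$. Each set contains exactly a $1/s$ fraction of the elements, and we can take $\Delta=h|\Sigma|$. The $s$ sets of a satisfying labeling cover the universe, so they partition it.

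In the other case, take $\alpha s$ sets. We may assume $\alpha\le\ln(1/\delta)$. They define label lists $I_v$ of average size $\alpha$. For a random tuple and any $J$, the projected lists $\pi_{v_iu}(I_{v_i})$ are pairwise disjoint except with probability $h\alpha/J+h^2J^2\gamma$. The first term accounts for lists longer than $J$. For the second, label each $v$ randomly from its list (arbitrarily if it is empty), and label each $u$ by projecting from a random neighbor. An intersection between two short lists then yields a satisfied edge with probability at least $J^{-2}$.

When the projected lists are disjoint, a random $\chi$ leaves the tuple uncovered with probability at least $(1-1/h)^{\sum_i|I_{v_i}|}$. By Jensen's inequality, the uncovered fraction is at least
$$(1-1/h)^{h\alpha}-h\alpha/J-h^2J^2\gamma.$$
Choose $h$ large, then $J$ large, then $\gamma$ small. ∎

We may assume that every element lies in some set, since otherwise the answer is No.

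### 5.2 The Construction

Fix integers $1\le j\le d$. The *middles* are the vectors in $\{-1,0,1\}^d$ with exactly $j$ zeros, and the *ends* are those with exactly $j-1$ zeros. A *bar* is a triple $(c-e_i,\,c,\,c+e_i)$, where $c$ is a middle with $c_i=0$ and $e_i$ is the $i$th unit vector. Each middle lies in $j$ bars, and each end lies in $d-j+1$ bars. The numbers $n_E$ of ends and $n_M$ of middles therefore have ratio
$$\varrho:=\frac{n_E}{n_M}=\frac{2j}{d-j+1}.$$
For $d=j=1$ there is a single bar $(-1,0,1)$, and $\varrho=2$.

For each of the $N$ sets, create a *site*, which is an integer translate of this configuration. Also create $2\Delta$ isolated dummy locations.

For every element and every bar, create $\Omega=\lceil3^dN/\delta\rceil$ identical groups. Such a group has one point at each end of its bar, at every site whose set contains the element. Pad it to size $2\Delta$ with points at distinct dummy locations. Let $W$ be the number of these groups. Finally, add a singleton group at every end, middle and dummy location. Set
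$$t=1/\Delta,\qquad r=m,\qquad k=(N-s)n_E+sn_M+2\Delta.$$
The large groups have quota $2$, for $t$ and for every $t'\in(t/2,t]$.

Place sites and dummy locations more than $\sqrt{8W}$ apart. In proving lower bounds we may assume that the cost is at most $4W$. Then no cluster meets two of these places, and each dummy location uses its own center. The witness set of a large group must consist of the two ends of its bar at one site.

**The Yes case:** Open all middles at the $s$ sites of the partition, all ends at the other sites, and the dummy locations. Each large group appears at exactly one of those $s$ sites. Send its two points there to the middle of its bar. The singletons cost at most $3^dN$ in total, so
$$\mathrm{OPT}\le(2+\delta)W.\tag{6}$$

### 5.3 Centers at Data Points

*Proof of Theorem 2(a) and (b).* Consider a solution in the No case. For an end $a$, let $\alpha_as$ be the number of sites with no center at $a$. For a middle $c$, let $\alpha_cs$ be the number of sites with a center at $c$. The budget of centers gives
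$$\sum_c(\alpha_c-1)\le\sum_a(\alpha_a-1).\tag{7}$$

Fix a bar $(a,c,b)$ and one of the $\Omega$ copies of its $M$ groups. A witness pair assigned to $y$ costs $2+2\|y-c\|^2$. This is $2$ if $y=c$ and at least $4$ otherwise. By Lemma 8, the witness pairs cost at least $(2+2e^{-\alpha_c}-2\delta)M$.

These groups also have $\alpha_aM$ points at copies of $a$ that hold no center. At most $(1-e^{-\alpha_a}+\delta)M$ of these points belong to witness pairs, again by Lemma 8. Each of the others costs at least $1$. The same holds for $b$. The average cost of these groups is therefore at least
$$2e^{-\alpha_c}+(\alpha_a+e^{-\alpha_a})+(\alpha_b+e^{-\alpha_b})-4\delta.$$

Let $1+u$ be the average of $\alpha_a$ over the ends. By (7), the average of $\alpha_c$ over the middles is at most $1+\varrho u$. Averaging over bars and using convexity, the total cost is at least $2W(\Gamma(\varrho)-2\delta)$, where
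$$\Gamma(\varrho)=\min_{u\ge-1}\left(1+u+e^{-1-u}+e^{-1-\varrho u}\right).$$
Together with (6), this gives hardness within every factor below $\Gamma(\varrho)$.

On the line $\varrho=2$. The minimum is attained at $e^{-u}=(\sqrt{1+8e}-1)/4$ and equals $1.7327\ldots$, which proves (b).

For (a), the expression exceeds $2$ when $u>1$. When $|u|\le1$, the inequality $e^{-x}\ge1-x$ bounds it below by
$$1+\frac2e+u\,\frac{e-1-\varrho}{e}\ \ge\ 1+\frac2e-|\varrho-(e-1)|.$$
The ratio $\varrho=2j/(d-j+1)$ can be any positive rational, so it can be taken arbitrarily close to $e-1$. ∎

### 5.4 Free Centers

A free center can move toward the points sent to it. This lowers the cost of repairing groups and changes the constant.

*Proof of Theorem 2(c).* Take $d=j=1$ and a solution in the No case. Ignore the cost of the singletons. In local coordinates, each site has $n_0=\Omega D$ points at each of $\pm1$, and $W=sn_0$.

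Suppose that site $i$ uses $k_i\ge1$ clusters and holds $x_in_0$ witness pairs. Then $0\le x_i\le1$, $\sum_ix_i=s$ and $\sum_i(2-k_i)\ge s$. The site always costs at least $2x_in_0$, and it costs at least $2n_0$ if $k_i=1$.

If $k_i=2$, we claim that it costs at least $4n_0x_i/(1+x_i)$. Let the coordinate sums of the two clusters be $\pm gn_0$, with $g\ge0$. At most $(1-g)n_0$ disjoint opposite pairs share a cluster, so $g\le1-x_i$. If $g=0$, the cost is at least $2n_0$. Otherwise the cluster sizes satisfy $n_1,n_2\ge gn_0$ and $n_1+n_2=2n_0$, so the cost is at least
$$2n_0-g^2n_0^2\left(\frac1{n_1}+\frac1{n_2}\right)\ge\frac{4(1-g)}{2-g}\,n_0\ge\frac{4x_i}{1+x_i}\,n_0.$$

Define
$$\varphi(x)=\min\left\{\frac{4x}{1+x},\frac4{e+1}\right\},\qquad \lambda=2-\frac4{e+1}>\frac12.$$
In every case, site $i$ costs at least $n_0(\varphi(x_i)+\lambda(2-k_i))$. For $k_i\ge3$ this uses $4x/(1+x)-2x\le1/2$. The total cost is thus at least
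$$n_0\Big(\lambda s+\sum_i\varphi(x_i)\Big).\tag{8}$$

Fix $y\in(0,1]$, and suppose that $\alpha s$ of the $x_i$ exceed $y$. By Lemma 8 the other $x_i$ sum to at least $(e^{-\alpha}-\delta)s$. Hence
$$\frac1s\sum_i\min\{x_i,y\}\ \ge\ \alpha y+e^{-\alpha}-\delta\ \ge\ y+y\ln\frac1y-\delta\ =\int_0^1\min\{x,y\}\frac{dx}x-\delta.$$
The function $\varphi$ is concave, has $\varphi(0)=0$ and $\varphi'(0)=4$, and is constant beyond $1/e$. So it is a nonnegative mixture of the functions $\min\{x,y\}$, $0<y\le1/e$, with total weight $4$. Therefore
$$\frac1s\sum_i\varphi(x_i)\ge\int_0^1\varphi(x)\frac{dx}x-4\delta=4\ln\left(1+\frac1e\right)+\frac4{e+1}-4\delta.$$
By (8), the cost is at least $(2+4\ln(1+1/e)-4\delta)W$. Comparing with (6) proves (c). ∎

On these one-dimensional datasets, even an unconstrained solution costs at least $2W$, because it must join distant places or serve $s$ sites with one center each. In the Yes case, an accordant solution is thus within a factor $1+\delta/2$ of the unconstrained optimum. So parts (b) and (c) hold even under the promise that a near-optimal accordant clustering exists, which is one of the two assumptions made in [1].

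## 6 Discussion

For accordant $k$-medoids with bounded quotas, or with an arbitrarily small relaxation of $t$, the best ratio valid in all fixed dimensions is $1+2/e$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The line already comes within $0.004$ of this constant.

Two gaps remain. With free centers, the threshold in the same settings lies between $1.626$ and $1.736$, and our algorithm makes no use of the movement of centers studied in Section 5.4. With exact $t$ and unbounded quotas, our upper bound is only $2$, because the tail of a witness set may be paid for twice.

The lower bounds use small $t$ and do not address the values $0.75$ and $0.8$ used in the experiments of [1]. The algorithm applies to all $t$, but its running time is a polynomial of very high degree.
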